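# CONVEX POLYNOMIAL APPROXIMATION: A SHORT PROOF OF THE REPRESENTATION THEOREM

Claude

*Autonomous unpublished manuscript*

## PART 1: GENERAL CONSIDERATIONS

### Introduction.

This paper concerns best approximation by polynomials of degree at most $n+2$ which are convex on $[0,1]$. Rudin [10, Sections 10 and 11] reduced that problem to a minimization under linear constraints by writing every such polynomial as

$$\Phi(y,z)=y_0+y_1t+y_2\,q(z,t),\qquad y_2\ge 0,$$

where $z$ ranges over a polytope and prescribes the roots and weights of two terms making up $q''$.

The difficulty lies in a theorem of Karlin and Shapley [4], which Rudin quotes without proof. It represents a nonnegative polynomial as a sum of two polynomials with interlacing roots. Several other routes to it are known. Karlin's extension to Chebyshev systems [3] uses Brouwer's fixed point theorem; see di Dio [2]. Factorization over the complex numbers gives the two terms, as in Szegő's treatment of the Markov–Lukács theorem [11]. Bender, di Dio, and Tsigaridas [1] obtain the interlacing in this way from the Hermite–Biehler theorem, and take uniqueness from Karlin. Finally, the difference of the two terms is a multiple of a weighted Chebyshev polynomial, so the alternation theorem can be applied; see Kreĭn and Nudel'man [5] and Rubin [9].

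The proof below needs none of these results. The roots belonging to a strictly positive $p$ are found by minimizing

$$\sum_{j=0}^n \frac{p(s_j)}{\prod_{k\ne j}|s_j-s_k|},\qquad 0=s_0<\dots<s_n=1,$$

and a single instance of Lagrange's formula gives both existence and uniqueness.

The alternation method is the closest earlier one. The reciprocal of this sum is a weighted form of the levelled error of de la Vallée Poussin [12], and moving one point at a time is the idea of his and Remez's exchange methods; see [6]. These devices are classical. Their direct use here removes the need to construct a correcting polynomial or to estimate anything between the points, because nonnegativity of the two terms follows from counting their roots. I have not found this proof in the literature.

One correction to [10] is necessary. It is asserted there that $\Phi$ is a homeomorphism and hence that every local minimum of the error is global. **As printed, both assertions are false**; the Appendix gives counterexamples. The exceptions occur at polynomials whose second derivative is zero or has $n$ roots in $[0,1]$. Theorems 5.1 and 6.1 prove both assertions at all other polynomials and give their correct form at the exceptional ones. The representation itself, the existence of best approximations, and Rudin's boundary theorem are proved with no polynomial excluded. Section 7 gives a different, nonsmooth parametrization which has no exceptions.

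This first part contains the notation and the identity. The second applies them to nonnegative and then to convex polynomials.

### 1. Definitions and Notation.

Let $I=[0,1]$ and $n\ge1$. (For $n=0$ there is no $z$, and one takes $q=t^2/2$.) Write $K^n$ for the polynomials of degree $\le n$ which are nonnegative on $I$. Write $C^{n+2}$ for the closed convex cone of polynomials $g$ with $g''\in K^n$. Integrals are taken over $I$. An element of $K^n$ is called *degenerate* if it is zero or has $n$ roots in $I$, counted with multiplicity.

A *list* is a sequence $x$ with $0=x_0\le x_1\le\dots\le x_n=1$. It is *strict* if all these inequalities are strict. The lists form a compact simplex $S^n$ in $E^{n-1}$. For a list $x$ put

$$e_0=t,\qquad e_j=(t-x_j)^2\quad(0<j<n),\qquad e_n=1-t,$$

$$U_x=\prod_{n-j\ \mathrm{odd}}e_j,\qquad V_x=\prod_{n-j\ \mathrm{even}}e_j .$$

Both products belong to $K^n$, have degree $n$, and have all their roots in $I$. Their leading coefficients are $1$ and $-1$. Since both are nonnegative on $I$, they are therefore linearly independent.

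A *representation* of $p$ is an equation

$$p=\alpha U_x+\beta V_x,\qquad \alpha,\beta\ge0,\quad x\in S^n .$$

This covers both the even and the odd formula of Karlin and Shapley.

### 2. An Interpolation Identity.

Let $L(h)$ be the coefficient of $t^n$ in $h$. For a strict list $s$, set $w_j(s)=\prod_{k\ne j}|s_j-s_k|^{-1}$. For a given polynomial $p$, define

$$F(s)=\sum_{j=0}^n w_j(s)\,p(s_j).$$

**Lemma 2.1:** *Let $p=u+v$, where $u$ and $v$ have degree $\le n$. Let $r_j=u$ if $n-j$ is odd and $r_j=v$ if $n-j$ is even. Then for every strict list $s$,*

$$F(s)=L(u-v)+2\sum_{j=0}^n w_j(s)\,r_j(s_j).\tag{1}$$

**Proof:** Comparing coefficients of $t^n$ in Lagrange's interpolation formula gives

$$L(u-v)=\sum_{j=0}^n(-1)^{n-j}w_j(s)\,(u-v)(s_j).$$

Subtract this from $F(s)$ and use $p-(-1)^{n-j}(u-v)=2r_j$. ∎

## PART 2: CONVEX POLYNOMIALS

### 3. Strictly Positive Polynomials.

The following theorem contains the main step.

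**Theorem 3.1:** *A polynomial $p$ of degree $\le n$ which is strictly positive on $I$ has exactly one representation. In it $\alpha,\beta>0$, and $x$ is the only point at which $F$ attains its minimum over the strict lists.*

**Proof:** All distances in $I$ are at most $1$, so $F(s)\ge(\min_I p)/(s_{j+1}-s_j)$ for each $j<n$. Thus $F$ tends to infinity at the boundary of $S^n$ and attains its minimum at some strict list $x$.

Let $u$ be the polynomial of degree $\le n$ with $u(x_j)=0$ for $n-j$ odd and $u(x_j)=p(x_j)$ for $n-j$ even. Put $v=p-u$. Then $r_j(x_j)=0$ for every $j$. If $s$ is obtained from $x$ by slightly moving one interior point $x_j$, formula (1) gives

$$0\le F(s)-F(x)=2\,w_j(s)\,r_j(s_j).$$

Hence $r_j$ has a local minimum at its root $x_j$, and so $r_j'(x_j)=0$. It follows that $e_j$ divides $r_j$ for every $j$, including $j=0$ and $j=n$. The $e_j$ are pairwise coprime, so comparison of degrees gives $u=\alpha U_x$ and $v=\beta V_x$. Since $u(x_n)=p(x_n)>0$ and $v(x_{n-1})=p(x_{n-1})>0$, both constants are positive.

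Conversely, take any representation of $p$. As $p$ has no root in $I$, both $\alpha$ and $\beta$ are positive. Also $x$ is strict, for two equal neighbors would be a common root of $U_x$ and $V_x$. With $u=\alpha U_x$ and $v=\beta V_x$, formula (1) gives

$$F(s)\ge\alpha+\beta,$$

with equality exactly when $r_j(s_j)=0$ for every $j$. The distinct roots of $u$ and of $v$ are just the $x_j$ of the corresponding parity, and the $s_j$ increase, so equality means $s=x$. Thus $x$ is the only minimum point of $F$. It determines $\alpha$ and $\beta$ by linear independence. ∎

### 4. The Cone of Nonnegative Polynomials.

Roots in $I$ are handled by a limit for existence and by cancellation for uniqueness. Let $Z^n=S^n\times[0,1]$, and for $z=(x,\lambda)\in Z^n$ put

$$\xi(z)=\lambda\,\frac{U_x}{\int U_x}+(1-\lambda)\,\frac{V_x}{\int V_x}.$$

The number $\lambda$ is Rudin's coordinate $z_n$.

**Theorem 4.1 (Karlin–Shapley):** *Every $p\in K^n$ has a representation. Moreover:*

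1. *If $p$ is degenerate, then $\alpha\beta=0$, and $p$ determines the two terms $\alpha U_x$ and $\beta V_x$.*
2. *If $p$ is not degenerate, then $\alpha,\beta>0$, and $p$ determines $\alpha$, $\beta$, and $x$.*
3. *$p$ is strictly positive on $I$ if and only if $\alpha,\beta>0$ and $x$ is strict.*

**Proof:** For existence it may be assumed that $\int p=1$. By Theorem 3.1, $(p+\epsilon)/(1+\epsilon)$ lies in $\xi(Z^n)$ for every $\epsilon>0$. This set is compact, so it contains $p$.

(1) The case $p=0$ is clear. Suppose $p$ has $n$ roots in $I$. Each term lies between $0$ and $p$ on $I$, so it has these roots with at least the same multiplicities, and is a constant multiple of $p$. By independence, one term is $0$ and the other is $p$. The sign of $L(p)$ decides which.

(2) If $\alpha\beta$ were zero, $p$ would be degenerate. It remains to show that $x$ is determined, and this is done by induction on $n$. If $p$ has no root in $I$, as is always the case when $n=1$, Theorem 3.1 applies.

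Otherwise fix a root $c\in I$. Let $d$ be $t$, $(t-c)^2$, or $1-t$, according as $c=0$, $0<c<1$, or $c=1$. Put $m=n-\deg d$. Then $p/d$ has fewer than $m$ roots in $I$, so $m\ge1$ and $p/d$ is a nondegenerate element of $K^m$.

Both $U_x$ and $V_x$ vanish at $c$. Hence $c$ occurs in $x$ at indices of both parities, and thus at two consecutive indices. Delete two copies of $c$ if $0<c<1$, and one copy if $c$ is an endpoint. The resulting list $x'\in S^m$ satisfies

$$\{U_{x'},V_{x'}\}=\{U_x/d,\ V_x/d\},$$

so it belongs to a representation of $p/d$. By induction $x'$ is determined, and restoring the copies of $c$ determines $x$.

(3) One direction is in Theorem 3.1. For the other, $U_x$ and $V_x$ have no common root when $x$ is strict. ∎

That uniqueness in this theorem needs a qualification is also noted by Pinkus [7].

### 5. Convex Polynomials.

Define $q(z,t)$ by $q''=\xi(z)$ and $q(z,0)=q'(z,0)=0$, where primes refer to $t$. Let $H=\{y\in E^3:y_2\ge0\}$. The domain $H\times Z^n$ of

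$$\Phi(y,z)=y_0+y_1t+y_2\,q(z,t)$$

is a subset of $E^{n+3}$ given by finitely many linear inequalities. Let $R$ be the part of it on which $y_2>0$ and $0<\lambda<1$. Thus $R$ contains the interior of the domain, together with the points satisfying these two conditions at which $x$ is not strict.

**Theorem 5.1:** *The map $\Phi$ is continuous and takes $H\times Z^n$ onto $C^{n+2}$. Moreover:*

1. *The polynomial $g=\Phi(y,z)$ determines $y$. If $y_2>0$, it also determines $\lambda$, the two terms of $\xi(z)$, and the polynomial $q(z,t)$.*
2. *If $\Phi(y^k,z^k)\to g$, then a subsequence of $(y^k,z^k)$ converges to a point of $\Phi^{-1}(g)$.*
3. *$g''$ is nondegenerate if and only if $(y,z)\in R$. The map $\Phi$ is a homeomorphism of $R$ onto the set of all $g\in C^{n+2}$ with nondegenerate $g''$.*
4. *$g$ is interior to $C^{n+2}$, in the space of polynomials of degree $\le n+2$, if and only if $(y,z)$ is interior to $H\times Z^n$.*

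**Proof:** Continuity is evident. Since $\int\xi(z)=1$, the equation $g=\Phi(y,z)$ is equivalent to

$$y=\bigl(g(0),\ g'(0),\ g'(1)-g'(0)\bigr),\qquad g''=y_2\,\xi(z).\tag{2}$$

The last equation is a representation of $g''$ whose terms have integrals $y_2\lambda$ and $y_2(1-\lambda)$, and every representation can be so written. Theorem 4.1 therefore gives surjectivity, part 1, and all of part 3 except continuity of the inverse.

In part 2, the $y^k$ converge by formula (2), and $Z^n$ is compact, so the assertion follows from continuity of $\Phi$. When $\Phi^{-1}(g)$ is a single point, the argument applies to every subsequence, so the whole sequence converges to that point. This completes part 3.

Finally, $g$ is interior exactly when $g''>0$ on $I$: strict positivity survives small perturbations, while if $g''$ has a root in $I$, no $g-\epsilon t^2$ with $\epsilon>0$ is convex. Part 4 now follows from Theorem 4.1(3). ∎

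### 6. Convex Polynomial Approximation.

As in [10], let $\|\cdot\|$ be the maximum norm or an $L^\rho$ norm, $1\le\rho<\infty$, taken on $I$ or on a finite set $T\subset I$ containing $0$ and $1$. Let $f$ be continuous on that set, and put

$$\varphi(y,z)=\|\Phi(y,z)-f\|.$$

All approximating polynomials have degree $\le n+2$. The convexity arguments below are the usual ones; compare Rice [8] and Rudin [10, Sections 5 and 6].

**Theorem 6.1:**

1. *$\varphi$ attains its minimum on $H\times Z^n$.*
2. *A polynomial $g\in C^{n+2}$ is a best convex approximation if and only if $\varphi$ has a local minimum at every point of $\Phi^{-1}(g)$. In particular, every local minimum in $R$ is global.*
3. *If some best unconstrained approximation is not convex, the minimum of $\varphi$ is attained on the boundary of $H\times Z^n$. If no best unconstrained approximation is convex, it is attained only there.*
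4. *For an $L^\rho$ norm with $1<\rho<\infty$, on $I$ or on a set $T$ of at least $n+3$ points, the best convex approximation is unique.*

**Proof:** (1) If $T$ has only two points, a straight line gives error zero. In every other case, nonzero elements of $C^{n+2}$ have positive norm, since a convex polynomial with three distinct roots in $I$ vanishes identically. By compactness and homogeneity, $\|g\|\ge\mu|g|$ on $C^{n+2}$ for some $\mu>0$, where $|g|$ is the length of the coefficient vector. Hence the set of $g\in C^{n+2}$ with $\|g-f\|\le\|f\|$ is compact and nonempty. A best $g$ exists, and $\Phi$ is onto.

(2) Necessity is clear. Suppose that $h\in C^{n+2}$ has smaller error than $g$. Then so has each $g+(h-g)/k$, $k=1,2,\dots$. These polynomials tend to $g$. By Theorem 5.1(2), a subsequence of their parameters tends to a point of $\Phi^{-1}(g)$, and that point is not a local minimum. The last assertion follows from Theorem 5.1(3).

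(3) Join a best convex approximation $g$ to a nonconvex best unconstrained approximation. The segment contains a boundary point of $C^{n+2}$, whose error is at most that of $g$. Its parameters lie on the boundary by Theorem 5.1(4).

If the minimum is attained at an interior parameter, the corresponding polynomial is interior to $C^{n+2}$. It is then an unconstrained local minimum of the convex function $\|\cdot-f\|$, and hence a best unconstrained approximation which is convex.

(4) Here the norm is strictly convex and distinguishes polynomials of degree $\le n+2$. The midpoint of two different best approximations would therefore have smaller error. ∎

### 7. A Note on the Degenerate Polynomials.

The exceptions disappear if a nonsmooth parametrization is acceptable. For $y\in H$ and $a\in E^n$, put $A(t)=a_1t+\dots+a_nt^n$ and define $g$ by

$$g(0)=y_0,\qquad g'(0)=y_1,\qquad g''=y_2+A-\min_I A .$$

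Conversely, $y_2=\min_I g''$, and $a$ consists of the nonconstant coefficients of $g''$. Both directions are continuous. This is therefore a homeomorphism of the half-space $H\times E^n$ onto all of $C^{n+2}$, and it carries interior to interior. The proof of Theorem 6.1 applies unchanged. In these coordinates there is one linear constraint, and every local minimum is global.

## APPENDIX: COUNTEREXAMPLES TO THE UNRESTRICTED STATEMENTS

When $y_2=0$, the polynomial $\Phi(y,z)$ does not depend on $z$, so $\Phi$ is never one-to-one. Injectivity can also fail with $y_2>0$. For $n=2$, $y=(0,0,1)$, and $\lambda=0$, every value of $x_1$ gives

$$g_0=t^3-\tfrac12t^4,\qquad g_0''=6t(1-t).$$

This produces a false local minimum. Use the $L^2$ norm on $I$, and let $P=1-12t+30t^2-20t^3$. Then $\int P^2=1/7$, and a check on $1,t,\dots,t^4$ shows that

$$\int gP=\frac{g''(0)-g''(1)}{840}\qquad(\deg g\le4).$$

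Take $f=g_0-P$. Since $U_x=(t-x_1)^2$ and $V_x=t(1-t)$,

$$\varphi(y,z)^2=\frac17+\|\Phi(y,z)-g_0\|^2+\frac{y_2\,\lambda\,(2x_1-1)}{420\int U_x}.$$

The right side is at least $1/7$ whenever $x_1\ge\frac12$. Hence $y=(0,0,1)$, $\lambda=0$, $x_1=\frac34$ is a local minimum, with $\varphi^2=1/7$.

For the same $y$ and $x_1=\frac14$, the right side is $\frac17-c\lambda+O(\lambda^2)$ with $c>0$. The local minimum is therefore not global, and the restriction to $R$ in Theorem 6.1(2) cannot be omitted.
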